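# Which nested Markov models are physical? A graphical characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nested Markov model collects the equality constraints of a causal structure with latent variables. These constraints hold in every generalized probabilistic theory (GPT), yet the model can contain distributions that no theory produces. We determine exactly which nested Markov models coincide, on strictly positive distributions, with the GPT correlations of some causal structure. They are the models of *arboreal* graphs, a class defined by two conditions on paths of confounded variables. For an arboreal graph, we construct a causal structure in which every strictly positive nested Markov distribution is realized by a finite-dimensional, locally tomographic theory. For every other model, each causal structure with those equality constraints also obeys an inequality that no theory can violate. In particular, the marginal independence model of a bidirected graph is physical if and only if the graph is chordal. We also show that a nested Markov model is the set of quantum correlations of a causal structure only if it is the model of a latent-free graph.

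## I. Introduction

A causal structure with latent variables restricts the observed distribution by equalities and by inequalities. The equalities are well understood. They consist of conditional independences and Verma constraints [1, 2], and together they define the nested Markov model [3, 4]. This model has the same dimension as the classical latent-variable model [5]. The inequalities, such as Bell's, are harder to describe, and they depend on the physical nature of the latent systems.

Zhang, Wang and Wolfe [6] asked what the nested Markov model means physically. They allowed the latent systems to follow any generalized probabilistic theory (GPT) [7–9] and proved that every nested Markov constraint survives. They also showed that the converse fails. In the instrumental, exogenized and triangle scenarios, some nested Markov distributions cannot be produced in any theory.

These examples leave open whether the fault lies with the model or with the directed acyclic graph (DAG) chosen to represent it. The nested Markov model of the triangle, for instance, contains every distribution, and a single common cause produces all of them. The question about the model itself is therefore the following. *Which nested Markov models are exactly the set of correlations of some causal structure?*

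For classical latent variables, Evans [10] proved that only the models of latent-free DAGs have this property. Small structures have also been classified by whether they have classical inequalities or a classical–quantum gap [11, 12]. Much less is known for GPTs. Henson, Lal and Pusey [9] asked which structures impose theory-independent limits beyond conditional independence. Gisin et al. [13] asked whether no-signalling and independence guarantee a GPT realization in networks. The standard positive examples are Bell scenarios, which Ref. [6] regards as exceptional. To our knowledge, no general characterization was known.

In this work, we answer the question for all nested Markov models. The physical ones are precisely the models of the *arboreal* graphs defined below. This class contains all latent-free DAGs, all Bell scenarios with arbitrarily shared settings, the Verma graph, and all chordal patterns of confounding without direct causal influences.

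The proof has three parts. We first extend each nested Markov distribution of an arboreal graph to a single-world kernel, the object underlying the visible-vertex-split model of Ref. [6]. We then build a physical theory that produces this kernel. The construction uses latent vertices with parents, whose importance for nonclassical theories was shown by Centeno and Wolfe [14]. Finally, we show that every failure of arboreality gives a theory-independent inequality. This part combines $e$-separation [15], interruption [16] and nonfanout inflation [13, 17].

## II. Results

### A. Basic concepts

Let $V$ be a finite set of observed variables with finite alphabets $\mathcal X_v$. A causal structure is a DAG $G$ on $V$ and some latent vertices, which may have parents. We interpret it as in Ref. [9]. Each edge leaving a latent vertex carries a system. A latent vertex prepares or transforms systems, and an observed vertex measures the systems it receives. The values of the observed parents select the operation at each vertex. Every system has a unique deterministic effect, which discards it.

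We write $\mathcal C(G)\subseteq\mathcal Q(G)\subseteq\mathcal{GPT}(G)$ for the distributions obtained from classical theory, from quantum theory, and from all such operational probabilistic theories. Our impossibility results hold for this largest class. Our realizations use only finite-dimensional, locally tomographic theories. The results therefore hold for every notion of GPT between these two.

A *mixed graph* $\Gamma$ on $V$ has bidirected edges and an acyclic set of directed edges. We say that a vertex of $G$ *reaches* $v\in V$ if it has a directed path to $v$ whose interior is latent. The *latent projection* of $G$ has $u\to v$ if $u$ reaches $v$, and $u\leftrightarrow v$ if some latent vertex reaches both. We use the following terms.

- Vertices joined by $\leftrightarrow$ are *siblings*. A directed edge between siblings is a *bow*.
- *Path*, *connected* and *component* refer to bidirected edges. A path is *induced* if no two nonconsecutive vertices on it are siblings.
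- A *sink* of $S\subseteq V$ is a vertex of $S$ with no child in $S$. The set $S$ is *ancestral* if $\mathrm{pa}(S)\subseteq S$.
- $N[v]$ consists of $v$, its parents and its siblings, and $N[S]=\bigcup_{v\in S}N[v]$.

By acyclicity, distinct vertices with $u\in N[v]$ and $v\in N[u]$ are siblings.

A set is *reachable* if it can be obtained from $V$ by repeatedly deleting a sink or passing to a union of components. The nested Markov model $\mathcal{NM}(\Gamma)$ consists of the strictly positive distributions $p$ that admit kernels $q_S(x_S|x_{\mathrm{pa}(S)\setminus S})$, one for each reachable $S$, such that

$$
q_V=p,\qquad q_S=\prod_{C\text{ component of }S}q_C,\qquad \sum_{x_v}q_S=q_{S\setminus v}\quad\text{for each sink }v\text{ of }S. \tag{1}
$$

These kernels are positive and uniquely determined by $p$ [3, 4]. Equalities between models are meant for all finite alphabets.

A *single-world kernel* for $\Gamma$ is a kernel $Q(x_V|z_V)$ with two properties. Each marginal $Q_S$ depends on $z$ only through $z_{\mathrm{pa}(S)}$, and $Q_S$ is the product of the $Q_C$ over the components $C$ of $S$. Its *diagonal* is the distribution $p(x)=Q(x|x)$. For ancestral $S$, summing out sinks gives

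$$
p(x_S)=Q_S(x_S|x). \tag{2}
$$

This is the kernel form of visible vertex splitting [6, 18]. Every GPT realization gives a single-world kernel: let each operation controlled by $w$ read a free setting $z_w$. Taking $q_S=Q_S(x_S|x)$ gives the main theorem of Ref. [6], that strictly positive GPT distributions are nested Markov.

### B. The physical nested Markov models

**Definition 1 (Physical model).** The model $\mathcal{NM}(\Gamma)$ is *physical* if there is a DAG $G$ such that $\mathcal{NM}(\Gamma)$ is the set of strictly positive distributions in $\mathcal{GPT}(G)$.

**Definition 2 (Arboreal graph).** A mixed graph is *arboreal* if it has no bow and satisfies two conditions.

- **(A1)** Every induced path $v_0\leftrightarrow\cdots\leftrightarrow v_k$ has $N[v_0]\cap N[v_k]\subseteq N[v_i]$ for all $i$.
- **(A2)** If $a\leftrightarrow b\leftrightarrow c$ and $a\to c$, then $N[a]\subseteq N[b]$.

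**Theorem 1 (Physical nested Markov models).** *A nested Markov model is physical if and only if it is the model of an arboreal graph.*

**Remark 1.** Arboreality can be checked in polynomial time. Condition (A1) fails exactly when, for some $w$, two distinct non-siblings in $\{v:w\in N[v]\}$ are joined by a path whose interior avoids that set.

We prove Theorem 1 through the three propositions below.

### C. From the nested Markov model to a single world

Let $\Gamma$ be arboreal. Write $a\lhd b$ if $a\leftrightarrow b\leftrightarrow c$ and $a\to c$ for some $c$. Then $N[a]\subsetneq N[b]$, by (A2) and because $c\in N[b]\setminus N[a]$. Hence the transitive closure $\prec$ of $\lhd$ is a strict partial order.

Let ${\downarrow}S$ be the set of vertices equal to or below a vertex of $S$, and call $S$ a *down-set* if ${\downarrow}S=S$. Each set ${\downarrow}v$ is connected. We define a graph $\Gamma^+\supseteq\Gamma$ by

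$$
\mathrm{pa}^+(v)=\mathrm{pa}(v)\cup\{t:t\prec v\},\qquad u\leftrightarrow^+v\iff u\ne v\text{ and }{\downarrow}u\cup{\downarrow}v\text{ is connected}.
$$

**Definition 3 (Routable graph).** A mixed graph is *routable* if its bidirected part is chordal and, for every vertex $w$ and every connected set $S$, the children of $w$ in $S$ form a connected or empty set.

**Proposition 1.** *If $\Gamma$ is arboreal, then $\Gamma^+$ is a routable mixed graph and $\mathcal{NM}(\Gamma^+)=\mathcal{NM}(\Gamma)$. Every $p\in\mathcal{NM}(\Gamma)$ is the diagonal of a strictly positive single-world kernel for $\Gamma^+$.*

In this kernel, each vertex checks that every vertex below it has an outcome equal to its setting. The vertices that pass follow the kernels of Eq. (1), and the others output noise. The proof is in Appendix B.

### D. From a single world to a physical theory

**Proposition 2.** *Let $\Gamma$ be routable. There is a DAG $G$ with latent projection $\Gamma$ such that the diagonal of every strictly positive single-world kernel for $\Gamma$ is realized on $G$ by a finite-dimensional, locally tomographic GPT.*

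Thus, for routable graphs, the visible-vertex-split model is attained up to closure. Any further inequality depends on details of the latent structure that the projection does not record.

The difficulty is that a theory must remain consistent when its devices are copied and rewired. We arrange the nonclassical systems on a tree, where no new loops can be formed. Intermediate latent vertices issue random tags, and an observed vertex takes part in the correlation when it presents the right tags. The proof is in Appendix C.

### E. Theory-independent inequalities for all other graphs

Nested Markov models do not distinguish a graph from certain simplifications of it. We use a variant of the maximal arid projection of Shpitser, Evans and Richardson [19].

**Definition 4 (Reduced graph).** Let $\langle v\rangle$ be the largest connected set whose only sink is $v$. The graph $\Gamma^*$ has $u\to v$ if $u\in\mathrm{pa}(\langle v\rangle)$. It has $u\leftrightarrow v$ if $u\ne v$ and $\langle u\rangle\cup\langle v\rangle$ is connected. The *reduced graph* $\Gamma^\circ$ is obtained by deleting all bows from $\Gamma^*$ and keeping all bidirected edges.

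The graphs $\Gamma$, $\Gamma^*$ and $\Gamma^\circ$ have the same nested Markov model (Lemma 2).

**Proposition 3.** *Let $G$ be any DAG, with latent projection $\Gamma$. If $\Gamma^\circ$ is not arboreal, then some distribution of binary variables in $\mathcal{NM}(\Gamma)$ lies outside the closure of $\mathcal{GPT}(G)$.*

Appendix D gives such a distribution explicitly in each case.

*Proof of Theorem 1.* Let $\Gamma$ be arboreal, and apply Proposition 2 to $\Gamma^+$. By Proposition 1, the resulting DAG realizes all of $\mathcal{NM}(\Gamma)$. By Ref. [6], every strictly positive distribution it realizes lies in $\mathcal{NM}(\Gamma^+)=\mathcal{NM}(\Gamma)$.

Conversely, let $\mathcal{NM}(\Gamma_0)$ be the strictly positive part of $\mathcal{GPT}(G)$, and let $\Gamma$ be the latent projection of $G$. Then $\mathcal{NM}(\Gamma_0)$ lies in $\mathcal{NM}(\Gamma)$ and contains the strictly positive part of $\mathcal C(G)$. By fact (F2) and Lemma 1(b) of Appendix A, $\mathcal{NM}(\Gamma_0)=\mathcal{NM}(\Gamma)$. This is also the model of $\Gamma^\circ$, which is arboreal by Proposition 3. ∎

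### F. Networks, marginal independence and quantum theory

Suppose that no directed edge of $\Gamma$ joins two vertices of the same component. This covers networks with arbitrarily shared settings. Then $\Gamma^\circ=\Gamma$, condition (A2) is vacuous, and $\lhd$ is empty. Propositions 1–3 give a criterion for the graph itself.

**Corollary 1.** *For such a graph $\Gamma$, some DAG with latent projection $\Gamma$ realizes all of $\mathcal{NM}(\Gamma)$ in GPTs if and only if (A1) holds.*

Without directed edges, the nested Markov model is the usual marginal independence model.

**Corollary 2.** *The model of a bidirected graph is physical if and only if the graph is chordal.*

For example, the constraints $a\perp c$ and $b\perp d$ define a model that no causal structure produces exactly. The same holds for the constraints $w\perp b$ and $w\perp c\mid a$. Chordality plays a similar role in Vorob'ev's extension theorem [20] and in the Gaussian result of Drton and Yu [21].

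Finally, the theorem of Evans [10] extends from classical to quantum theory.

**Theorem 2 (Quantum nested Markov models).** *A nested Markov model is the strictly positive part of $\mathcal Q(G)$ for some DAG $G$ if and only if it is the model of a latent-free DAG.*

Corollary 2, the second example and Theorem 2 are proved in Appendix E.

## III. Discussion

Theorems 1 and 2 divide all nested Markov models into three classes.

| Nested Markov model | Theories that realize it exactly in some causal structure | Examples |
|---|---|---|
| Model of a latent-free DAG | Classical, quantum, GPTs | Models of the instrumental and triangle scenarios |
| Any other model of an arboreal graph | GPTs, but not quantum theory | Bell, Verma, bidirected four-chain |
| Not the model of an arboreal graph | None | Bidirected four-cycle |

In the first two classes, the nested Markov model has an exact physical meaning. It is what remains possible when we know the equality constraints but neither the theory nor the latent wiring. In the third class, every latent wiring with those equality constraints adds an inviolable inequality.

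The classification concerns models, as does its classical counterpart [10]. A particular DAG with an arboreal reduced graph can still have too little latent structure, as the triangle shows. We leave open the problem of deciding, for each individual DAG, whether it realizes its own nested Markov model. Our construction also uses strict positivity, so we obtain boundary distributions only as limits.

## Appendix A: Preliminaries

### 1. Parametrizing sets

A nonempty $A\subseteq V$ is a *parametrizing set* if some connected set $S$, called a *witness*, satisfies

$$
\mathrm{sinks}(S)\subseteq A\subseteq N[S].
$$

Let $\mathcal A(\Gamma)$ be the family of these sets. By adding to $S$ its siblings in $A$, we can make the witness *tight*, meaning that $A\subseteq S\cup\mathrm{pa}(S)$.

Every connected $S$ has a *hull*: a connected reachable superset all of whose sinks lie in $S$. To find one, start from $V$, repeatedly pass to the component containing $S$, and delete sinks outside $S$. The hull of a tight witness is a tight witness, so $\mathcal A(\Gamma)$ is the family used in Ref. [5].

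We use two published facts.

- **(F1)** [5, 22] The model $\mathcal{NM}(\Gamma)$ is cut out of the open simplex by polynomial equations. It is a smooth manifold, diffeomorphic by a polynomial parametrization to an open subset of $\mathbb R^d$, where $d=\sum_{A\in\mathcal A(\Gamma)}\prod_{v\in A}(|\mathcal X_v|-1)$.
- **(F2)** [5] If $G$ has latent projection $\Gamma$, then the strictly positive part of $\mathcal C(G)$ also has dimension $d$.

For binary variables, put $\chi_A(x)=\prod_{v\in A}(-1)^{x_v}$.

**Lemma 1.**

(a) *If every edge of $\Gamma_1$ is an edge of $\Gamma_2$, then $\mathcal{NM}(\Gamma_1)\subseteq\mathcal{NM}(\Gamma_2)$.*

(b) *If $\mathcal{NM}(\Gamma_1)\subseteq\mathcal{NM}(\Gamma_2)$ and the dimensions agree, then the models are equal. In particular, an inclusion is an equality if $\mathcal A(\Gamma_2)\subseteq\mathcal A(\Gamma_1)$.*

(c) *Let $A\in\mathcal A(\Gamma)$ and $|\theta|<1$. Let $\pi_v$ be positive distributions on bits, uniform for $v\in A$. Then $(1+\theta\chi_A)\prod_v\pi_v\in\mathcal{NM}(\Gamma)$. Moreover, the model determines $\mathcal A(\Gamma)$.*

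*Proof.* (a) Sinks and unions of components in $\Gamma_2$ are also sinks and unions of components in $\Gamma_1$. The same kernels therefore work.

(b) By (F1), the smaller model contains a nonempty open subset of the larger one. Its defining polynomials vanish on an open set of parameters of the larger model, and hence for all parameters.

(c) Take a tight witness $S$. Set $q_T=(1+\theta\chi_A)\prod_{v\in T}\pi_v$ if $S\subseteq T$, and $q_T=\prod_{v\in T}\pi_v$ otherwise. These kernels factorize because $S$ is connected. Let $v$ be a sink of $T\supseteq S$. If $v\in S$, then $v\in A$, and summing over $x_v$ removes the term $\chi_A$. If $v\notin S$, then $v\notin A$. This proves Eq. (1).

The $d$ vectors $\chi_A$ with $A\in\mathcal A(\Gamma)$ are thus tangent to the binary model at the uniform distribution. Characters are linearly independent, so these vectors span the tangent space and no other character lies in it. ∎

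### 2. The reduced graph

The set $\langle v\rangle$ exists because a union of connected sets with only sink $v$ is another such set. The graph $\Gamma^*$ contains $\Gamma$. It is acyclic because its directed edges point from ancestors to descendants. The graphs $\Gamma^*$ and $\Gamma^\circ$ have the same siblings and the same sets $N[v]$.

**Lemma 2.**

(a) *In $\Gamma^*$, if a connected set has only one sink $v$, then all its other vertices are siblings of $v$.*

(b) *In $\Gamma^*$, if $t\to v$ is a bow, then every parent of $t$ is a parent of $v$, and every sibling of $t$ other than $v$ is a sibling of $v$. In particular, $N[t]\subseteq N[v]$.*

(c) *$\mathcal{NM}(\Gamma)=\mathcal{NM}(\Gamma^*)=\mathcal{NM}(\Gamma^\circ)$.*

*Proof.* Let $S$ be connected in $\Gamma^*$, and put $\bar S=\bigcup_{s\in S}\langle s\rangle$. Then $\bar S$ is connected in $\Gamma$, and each of its sinks in $\Gamma$ is a sink of $S$ in $\Gamma^*$. If $v$ is the only sink of $S$, it follows that $\langle s\rangle\subseteq\langle v\rangle$ for every $s\in S$. This proves (a). Taking $S=\{t,v\}$ proves (b).

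If $S$ is a tight witness for $A$ in $\Gamma^*$, then $\bar S$ is one in $\Gamma$. Also, an inclusion-minimal witness in $\Gamma^*$ contains no bow $t\to v$, since by (b) we could delete $t$. It is therefore a witness in $\Gamma^\circ$. Both $\Gamma$ and $\Gamma^\circ$ are subgraphs of $\Gamma^*$, so Lemma 1 gives (c). ∎

## Appendix B: Proof of Proposition 1

### 1. Structure of arboreal graphs

**Lemma 3.** *Let a bow-free graph satisfy (A2). If $v_0,\dots,v_k$ is an induced path and $N[v_{k-1}]\subseteq N[v_k]$, then $v_0\lhd v_1\lhd\cdots\lhd v_{k-1}$ and $N[v_0]\subseteq\cdots\subseteq N[v_k]$.*

*Proof.* If $k\ge2$, the vertex $v_{k-2}$ lies in $N[v_k]$ and is not a sibling of $v_k$. Hence $v_{k-2}\to v_k$ and $v_{k-2}\lhd v_{k-1}$. Apply (A2) and induct. ∎

**Lemma 4.** *Let $\Gamma$ be arboreal, and let $S$ be connected.*

(a) *If $g\to t\preceq v$, then $g\to v$ or $g\prec v$. The graph $\Gamma^+$ is acyclic.*

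(b) *If $w\in S$ has a child in $S$, then $w\lhd m$ for some $m\in S$.*

(c) *The $\prec$-maximal elements of $S$ are sinks of $S$ and form a connected set.*

(d) *Every connected down-set is reachable.*

(e) *A set $A$ is parametrizing if and only if $M\subseteq A\subseteq N[M]$ for some connected $M$.*

*Proof.* (a) Suppose $g\to t\lhd m$. Then $g\in N[m]$, and $g\ne m$ because there is no bow. Either $g\to m$, or $g\leftrightarrow m\leftrightarrow t$ and so $g\lhd m$. Induction gives the first claim. The same step shortens any cycle that uses both $\to$ and $\lhd$, and neither relation has a cycle by itself.

(b) Take a shortest path $w=u_0,\dots,u_k$ in $S$ from $w$ to the child. There is no bow, so $k\ge2$. By (A1), $w\in N[u_2]$. Hence $w\to u_2$ and $w\lhd u_1$.

(c) The set $M$ of maximal elements consists of sinks by (b). Take a minimal connected $T$ with $M\subseteq T\subseteq S$, and suppose $t\in T\setminus M$.

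We claim that $t$ has a sibling $m\in T$ with $N[t]\subseteq N[m]$. An element of $M$ above $t$ is either such a sibling or a child of $t$. In the second case, apply (b) to $T$.

By minimality of $T$, removing $t$ separates some $m'\in M$ from $m$. A shortest path in $T$ from $m'$ to $m$ thus ends with $t,m$. Lemma 3 gives $m'\prec t$, a contradiction. Hence $T=M$.

(d) Let $T$ be a hull of the connected down-set $C$. The maximal elements of $T$ are sinks, so they lie in $C$. Thus $T\subseteq{\downarrow}C=C$.

(e) Such an $M$ is a witness. Conversely, take the maximal elements $M$ of a witness $S$, and use (c) and $N[S]=N[M]$. ∎

### 2. The graph $\Gamma^+$

By definition, $S$ is connected in $\Gamma^+$ exactly when ${\downarrow}S$ is connected in $\Gamma$. Below, $N$ always refers to $\Gamma$.

*The model is unchanged.* Let $S$ be a tight witness for $A$ in $\Gamma^+$. Its maximal elements $M$ are also those of ${\downarrow}S$. By Lemma 4(c), $M$ is connected in $\Gamma$ and consists of sinks of $S$ in $\Gamma^+$. Hence

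$$
M\subseteq A\subseteq S\cup\mathrm{pa}^+(S)\subseteq N[M].
$$

So $A\in\mathcal A(\Gamma)$, and Lemma 1 gives $\mathcal{NM}(\Gamma^+)=\mathcal{NM}(\Gamma)$.

*The bidirected part is chordal.* Suppose that $\Gamma$ has a chordless bidirected cycle of length at least four, with nonconsecutive vertices $w,w'$. Applying (A1) to the cycle without $w$ gives $w\to w'$. By symmetry $w'\to w$, which is impossible.

Chordal graphs are exactly the intersection graphs of subtrees of a tree [23]. Let subtrees $\tau_v$ represent the bidirected part of $\Gamma$. Then the subtrees $\bigcup_{t\preceq v}\tau_t$ represent that of $\Gamma^+$.

*Sets of children are connected.* Let $J$ be the set of children of $w$ in $\Gamma^+$. It is closed upwards by Lemma 4(a), and $w\in N[v]$ for every $v\in J$. We claim that an induced path of $\Gamma$ with both ends in $J$ lies in $J$.

Otherwise there is an induced path $m,\dots,m'$ of length at least two that meets $J$ only at its ends. By (A1), each interior vertex is $w$ or a sibling of $w$. Let $u$ be the neighbour of $m$ on the path. If $w\to m$, then $u\ne w$ and $w\lhd u$, contradicting $u\notin J$. Hence $w\prec m$ and $w\leftrightarrow m$. The same holds for $m'$. Now $m'\in N[w]\subseteq N[m]$ and likewise $m\in N[m']$. So $m\leftrightarrow m'$, a contradiction.

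Let $S$ be connected in $\Gamma^+$. By the claim, $J\cap{\downarrow}S$ is connected in $\Gamma$ or empty. Each of its vertices is equal to or below a vertex of $J\cap S$. Therefore $J\cap S$ is connected in $\Gamma^+$ or empty, and $\Gamma^+$ is routable.

### 3. The single-world kernel

Let $p\in\mathcal{NM}(\Gamma)$ have kernels $q_C$. For outcomes $x$ and settings $z$, define the down-set

$$
U=\{v: x_t=z_t\text{ for all }t\prec v\}.
$$

The components of a down-set are down-sets, so they are reachable by Lemma 4(d). For each down-set $D$ we may therefore define

$$
Q_D(x_D|z)=\prod_{C\text{ component of }D\cap U}q_C(x_C|z_{\mathrm{pa}(C)\setminus C})\ \prod_{v\in D\setminus U}\frac1{|\mathcal X_v|}. \tag{3}
$$

We show that $\sum_{x_v}Q_D=Q_{D\setminus v}$ when $v$ is maximal in $D$. The set $D\cap U$ does not depend on $x_v$, so the claim is immediate if $v\notin U$.

Otherwise $v$ is a sink of its component $C$, by Lemma 4(c). By Eq. (1), summing $q_C$ over $x_v$ gives the product of the $q_{C'}$ over the components $C'$ of $C\setminus v$. In this product, a parent $w\in C\setminus C'$ of $C'$ takes the value $x_w$, whereas Eq. (3) requires $z_w$. By Lemma 4(b), however, $w$ lies below a vertex of $C\subseteq U$. So $x_w=z_w$, which proves the claim.

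Every down-set is obtained from $V$ by deleting maximal elements one at a time. Hence $Q=Q_V$ is a strictly positive kernel whose marginals on down-sets are given by Eq. (3).

For any $S$, the marginal $Q_{{\downarrow}S}$ factorizes over the components of ${\downarrow}S$. By Lemma 4(a), it depends only on $z_{\mathrm{pa}^+(S)}$. Thus $Q$ is a single-world kernel for $\Gamma^+$. When $z=x$ we have $U=V$, so its diagonal is $p$. ∎

## Appendix C: Proof of Proposition 2

### 1. A theory for tree networks

The next lemma rests on the standard minimal decomposition of a tensor along a tree [24].

**Lemma 5.** *Let sources and parties form the vertices of a tree, with each edge joining a source to a party. Party $\alpha$ has a finite input $y_\alpha$ and a finite output $o_\alpha$. Let $P(o|y)$ be a kernel with the following property for every $\alpha$: the sum $\sum_{o_\alpha}P$ does not depend on $y_\alpha$ and is a product of kernels, one for each branch of the tree at $\alpha$. Then a finite-dimensional, locally tomographic GPT produces $P$ in this network.*

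*Proof.* Regard $P$ as a tensor with one index $(o_\alpha,y_\alpha)$ for each party. An edge $e$ divides the tree into the side containing its source and the side containing its party. This makes $P$ a matrix, with rows indexed by the source side. Let $W_e$ be its row space. The rows $\sigma_e$ span $W_e$, and the coordinate functionals $\kappa_e$, one for each column, span $W_e^*$.

For a source $s$ and a party $\alpha$, define $\omega_s\in\bigotimes_{e\ni s}W_e$ and $f^\alpha_{o|y}\in\bigotimes_{e\ni\alpha}W_e^*$ by

$$
\Big(\bigotimes_{e\ni s}\kappa_e\Big)(\omega_s)=P\big((\kappa_e)_e\big),\qquad
f^\alpha_{o|y}\Big(\bigotimes_{e\ni\alpha}\sigma_e\Big)=P\big((o,y),(\sigma_e)_e\big).
$$

On the right, rows and columns stand for their labels. Both definitions respect all linear relations among rows or columns, so they are well posed. By induction from the leaves, contracting the source side of $e$ gives the corresponding row, and contracting the party side gives the corresponding coordinate functional. Contracting the whole tree gives $P$.

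Let $u_e$ be the sum of the $\kappa_e$ over all outputs on the party side, at fixed inputs. Its value on a row is the marginal probability of that row's label. Normalization and the hypothesis on $P$ give

$$
\Big(\bigotimes_{e\ni s}u_e\Big)(\omega_s)=1,\qquad \sum_o f^\alpha_{o|y}=\bigotimes_{e\ni\alpha}u_e. \tag{4}
$$

Take as systems all tensor products of the spaces $W_e$ and of finite classical systems. Different edges give different system types. Take as operations everything generated by the preparations $\omega_s$, the measurements $f^\alpha$ and the discarding maps $u_e$, together with permutations, classical processing and classical control.

Consider a closed circuit with all settings and outcomes fixed. Replace each $u_e$ by its defining sum, using a fresh copy of the party side of $e$. In each resulting term, every connected piece is a covering of the tree and hence a copy of it. Its value is an entry of $P$. All probabilities are therefore nonnegative. Equation (4) gives normalization and uniqueness of the deterministic effect.

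The rows are subnormalized states of the theory, and the coordinate functionals are effects. Their products span each composite space and its dual. The theory is thus finite-dimensional and locally tomographic. ∎

### 2. The causal structure

Choose a tree and nonempty subtrees $\tau_v$ such that distinct $u,v$ are siblings exactly when $\tau_u$ and $\tau_v$ meet [23]. Put a source $s_i$ at each node $i$. We attach three kinds of parties.

- For each tree edge, a *junction* is attached to the sources at its two ends.
- For each node $i$ and each $w\in V$, a *port* $r_{i,w}$ is attached to $s_i$. Its input is $z_{i,w}\in\mathcal X_w$.
- Each $v\in V$ is attached to one source $s_i$ with $i\in\t_v$, where $\t_v$ denotes the subtree $\tau_v$. Its output is $x_v$.

These sources and parties form a tree. The *guards* of $v$ are the junctions on the edges of $\tau_v$ and the ports $r_{i,w}$ with $i\in\tau_v$ and $w\in\mathrm{pa}(v)$. Each guard $g$ outputs a separate tag $t_{g,v}\in\{1,\dots,n\}$ for each vertex $v$ it guards. The input of $v$ is a list of guesses $t'_{g,v}$ for its tags.

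In the DAG $G$, the sources, junctions and ports are latent. Each source points to its parties, each observed $w$ points to the ports $r_{i,w}$, and each guard points to the vertices it guards. Then $s_i$ reaches $v$ exactly when $i\in\tau_v$, and $w$ reaches $v$ exactly when $w\in\mathrm{pa}(v)$. So $G$ is acyclic and has latent projection $\Gamma$.

### 3. The correlation

Let $Q$ be a strictly positive single-world kernel. Given the port inputs, call $v$ *coherent* if, for each $w\in\mathrm{pa}(v)$, the values $z_{i,w}$ agree for all $i\in\tau_v$.

Let $C$ be a connected set of coherent vertices. The children of $w$ in $C$ form a connected set, and the subtrees of siblings share a node. These children therefore all see one value $z^C_w$. For any set $S$ of coherent vertices, put

$$
Q^z_S=\prod_{C\text{ component of }S}Q_C(\,\cdot\,|z^C).
$$

Since $Q$ is a single-world kernel, $\sum_{x_v}Q^z_S=Q^z_{S\setminus v}$. Now define

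$$
\eta_v=\mathbf 1[v\text{ is coherent}]\prod_{g\text{ guard of }v}\frac{n\,\mathbf 1[t_{g,v}=t'_{g,v}]-1}{n-1},
$$

$$
P(x,t|z,t')=\mu(t)\sum_{S}Q^z_S(x_S)\prod_{v\in S}\eta_v\prod_{v\notin S}\frac{1-\eta_v}{|\mathcal X_v|}. \tag{5}
$$

Here $\mu$ is the uniform distribution of the tags, and $S$ runs over the sets of coherent vertices. We check the hypotheses of Lemma 5.

*Positivity.* Each $\eta_v$ equals $1$ or has absolute value at most $1/(n-1)$. Let $S=\{v:\eta_v=1\}$. The sum in Eq. (5) differs by $O(1/n)$ from the product of $Q^z_S$ with the uniform distribution outside $S$. The error is uniform in all inputs and outputs. Since $Q$ is strictly positive, $P>0$ for large $n$.

*Observed parties.* Summing over $x_v$ combines the terms $S$ and $S\cup\{v\}$, whose weights $1-\eta_v$ and $\eta_v$ add to one. The result is the same formula without $v$, so it does not depend on the guesses of $v$. Repeating this for all $v$ shows that $P$ is normalized.

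*Ports and junctions.* Average over the tags of a guard $g$. The variables $\eta_v$ of the vertices it guards are independent and have mean zero. Equation (5) is affine in each of them, so averaging sets them all to zero. Those vertices then output independent uniform noise.

If $g$ is a port, its input no longer appears. If $g$ is a junction, each remaining vertex has its subtree, and hence its guards, on one side of that edge. No two remaining vertices on opposite sides are siblings. The result therefore factorizes over the two sides.

Lemma 5 now gives a theory that produces $P$. Run it on $G$, with each port $r_{i,w}$ reading $x_w$ and each guard sending its tags to the vertices it guards. Then every $\eta_v$ equals $1$, and the observed distribution is

$$
\sum_t\mu(t)\,Q(x|x)=Q(x|x).\qquad∎
$$

## Appendix D: Proof of Proposition 3

Assume that, for binary variables, $\mathcal{NM}(\Gamma)$ lies in the closure of $\mathcal{GPT}(G)$. We prove that $\Gamma^\circ$ is arboreal. Unless stated otherwise, all edges in this appendix belong to $\Gamma^*$.

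Call a distribution $p$ on $K\subseteq V$ *admissible* if its extension by zeros outside $K$ lies in the closure of $\mathcal{GPT}(G)$. Every $p$ in the closure of $\mathcal{NM}(\Gamma^*[K])$ is admissible. To see this, add independent variables outside $K$, apply Lemmas 1(a) and 2(c), and let their distributions concentrate at zero.

### 1. Unfolding a path

The following lemma is a form of nonfanout inflation that uses only the latent projection. Parents and siblings are taken within $K$.

**Lemma 6.** *An admissible $p$ is the diagonal of a single-world kernel $Q$ for $\Gamma^*[K]$ with the following property.*

*Let $v_0,\dots,v_k$ be a sequence in $K$ in which any three consecutive terms form an induced path. Give each term its own settings for its parents, with consecutive terms agreeing on common parents. Then there are random bits $Y_0,\dots,Y_k$ such that:*

- **(U1)** *For each $i$, the bits before $Y_i$ are independent of the bits after $Y_i$.*
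- **(U2)** *If $v_i,\dots,v_j$ is an induced path whose settings all agree with one $z$, then $(Y_i,\dots,Y_j)$ has distribution $Q_{\{v_i,\dots,v_j\}}(\cdot|z)$.*

*Proof.* First fix one GPT realization on $G$. Take the marginal on $K$ of its single-world kernel, with all settings outside $K$ equal to zero.

The observed vertices reached by a latent vertex $\ell$ are pairwise siblings. Hence the indices $i$ for which $\ell$ reaches $v_i$ form runs of length at most two. Make one copy of $\ell$ for each run, and one copy of $v_i$ for each index $i$.

If $\ell\to\ell'$ are latent, each run of $\ell'$ lies in one run of $\ell$. Each run of $\ell$ contains at most one run of $\ell'$, and at most one copy of each observed vertex. We can therefore wire the copies as in $G$ without using any system twice. Unused systems are discarded. An observed parent of $\ell$ is a parent of every vertex in a run, so its setting is unambiguous.

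This is a valid circuit of the theory. No run contains indices on both sides of $i$, which gives (U1). A set of pairwise siblings meets an induced path in at most two consecutive vertices. The part of the circuit feeding such a path is therefore the original one, which gives (U2).

Now take realizations converging to $p$ extended by zeros. Pass to a subsequence on which the kernels and all the countably many unfolded distributions converge. All stated properties pass to the limit. The diagonal of the limiting kernel is at least $p$ at every point and sums to one, so it equals $p$. ∎

### 2. Condition (A2)

Suppose that $a\leftrightarrow b\leftrightarrow c$, that $a\to c$ is not a bow, and that $w\in N[a]\setminus N[b]$. Put $K=\{w,a,b,c\}$. Lemma 2(b) excludes the following edges.

- An edge $b\to a$ or $b\to c$ would make $a$ and $c$ siblings.
- An edge $a\to b$ would put $w$ in $N[b]$, and an edge $c\to b$ would imply $a\to b$.
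- An edge $a\to w$ would be a bow and would make $w$ and $b$ siblings.

**Case 1: $w\notin N[c]$.** Here we adapt a parity example of Evans [10]. The vertices $b$ and $c$ are not both parents of $w$. Otherwise acyclicity would give $w\leftrightarrow a$, so $K$ would be connected with only sink $w$. Lemma 2(a) would then give $w\leftrightarrow b$.

The set $A=\{w,b,c\}$ has the witness $\{a,b,c\}$. By Lemma 1(c), the uniform distribution on $x_w\oplus x_b\oplus x_c=0$ is admissible on $A$. In $\Gamma^*[A]$, the vertex $w$ has no sibling and no child. Lemma 6 gives $p=Q_wQ_{\{b,c\}}$, so $p(x_w|x_b,x_c)$ depends on at most one of $x_b,x_c$. This is a contradiction.

**Case 2: $w\in N[c]$.** The edge $c\to w$ is excluded in the same way as $a\to w$. Thus $b$ has no parent, $\mathrm{pa}(w)\subseteq\{b\}$ and $\mathrm{pa}(a)\subseteq\{w\}$.

Singleton witnesses show that every nonempty subset of $K$, except possibly $\{w,b\}$, is parametrizing in $\Gamma^*[K]$. If $b\to w$, that set is parametrizing too, and the model is the whole open simplex by Lemma 1(b). Otherwise the model lies in the DAG model $\{w\perp b\}$ and equals it by the same lemma.

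In either case the following distribution is admissible. The bit $x_b$ is uniform, $x_w$ is independent of it with a positive distribution $\pi$, and

$$
x_a=x_b\cdot\mathbf 1[x_w=0],\qquad x_c=x_b.
$$

By Eq. (2), $Q_b$ is uniform and $Q_w=\pi$ for all settings. Define

$$
\alpha=Q(x_a=x_b\mid z_w=0),\qquad \gamma=Q(x_b=x_c\mid z_w=1,\ z_a=0).
$$

Neither quantity depends on any other setting. For $\beta\in\{0,1\}$, comparison with the diagonal gives

$$
\begin{aligned}
Q(x_w=0,\ x_a=x_b=\beta\mid z_w=0,\ z_b=\beta)&\ge\pi(0)/2,\\
Q(x_w=1,\ x_b=x_c=\beta\mid z_w=1,\ z_a=0,\ z_b=\beta)&\ge\pi(1)/2.
\end{aligned}\tag{6}
$$

In particular, $\alpha\ge\pi(0)$ and $\gamma\ge\pi(1)$.

Unfold $a,b,c$, giving $a$ the setting $z_w=0$ and giving $c$ the settings $z_w=1$, $z_a=0$. Then $Y_b$ is uniform and $Y_a$ is independent of $Y_c$. Consequently,

$$
\text{if one of }\alpha,\gamma\text{ equals }1\text{, the other equals }1/2. \tag{7}
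$$

We contradict this in each of three situations.

*Suppose that $w$ and $a$ are not siblings.* Then $Q_{\{w,a,b\}}=Q_wQ_{\{a,b\}}$, and Eq. (6) gives $\alpha=1$. Choosing $\pi(1)=2/3$ contradicts (7).

*Suppose that $w$ and $c$ are not siblings.* The same argument gives $\gamma=1$. Choosing $\pi(0)=2/3$ contradicts (7).

*Suppose that $w$ is a sibling of both.* By Lemma 2(b), $w$ has no child in $K$. Thus $\{w,a,b\}$ and $\{a,b,c\}$ are ancestral. Unfold $w,a,b,c$ with $z_a=0$ and $z_b=\beta$.

By (U2) and Eq. (2), the event $\{Y_w=1,\ Y_b=\beta\}$ forces $Y_a=0$, and $Y_a=0$ forces $Y_c=Y_b$. By (U1), $Y_w$ is independent of $(Y_b,Y_c)$. Hence $Y_b=\beta$ alone forces $Y_c=\beta$. The distribution of $(Y_b,Y_c)$ does not depend on $\beta$, so $\gamma=1$. Again, choosing $\pi(0)=2/3$ contradicts (7).

Thus $\Gamma^\circ$ satisfies (A2).

### 3. Condition (A1)

Take a shortest induced path $v_0,\dots,v_k$ that violates (A1). Then $k\ge2$, and some $w\in N[v_0]\cap N[v_k]$ lies in $N[v_i]$ for no interior $i$. In particular, $w$ is not on the path. Put $K=\{w,v_0,\dots,v_k\}$.

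*Directed edges in $K$.* An edge $v_0\to w$ would be a bow and would give $v_1\leftrightarrow w$. So this edge is absent, and so is $v_k\to w$.

If $w\leftrightarrow v_k$, write $v_{k+1}=w$. Suppose that $v_i\to v_j$ with $i<j$. We claim that $N[v_i]\subseteq N[v_{i+1}]$. For $j=i+1$, this is Lemma 2(b). For $j\ge i+2$, the induced path $v_{i+1},\dots,v_j$ is shorter than our path, so it satisfies (A1). This gives $v_i\to v_{i+2}$, and the claim follows from (A2). Lemma 3 then gives $w\in N[v_0]\subseteq N[v_1]$, a contradiction.

The same argument applies in the other direction. Hence no directed edge joins two vertices of the path. Every parent of $w$ is an interior vertex. If $w$ has a sibling in $K$, it has no parent in $K$.

*A nested Markov distribution.* Put $L=\{v_0,\dots,v_{k-1}\}$ and $R=\{v_1,\dots,v_k\}$. For reachable $T\subseteq K$, define

$$
g_L^T=\begin{cases}
0&\text{if }L\not\subseteq T,\\
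\mathbf 1[x_w=0]\,\chi_L&\text{if }L\subseteq T\text{, and }w\in T\text{ or }w\to v_0,\\
\chi_L/2&\text{otherwise.}
\end{cases}
$$

Define $g_R^T$ in the same way, using $R$, $v_k$ and $\mathbf 1[x_w=1]$. For $0<\theta<1$, set

$$
q_T=2^{-|T|}\big(1+\theta g_L^T+\theta g_R^T\big).
$$

We check Eq. (1). Averaging over a sink in $L$ removes $g_L^T$. If $w$ is a sink of $T\supseteq L$, averaging over $x_w$ turns $g_L^T$ into $\chi_L/2$. The same holds for $R$.

Since $L$ and $R$ overlap, all nonzero terms belong to one component of $T$. If $w$ lies in another component, it is a parent of the relevant end of the path. The factorization therefore holds.

Positivity could fail only if $T=K\setminus w$ and $w$ is a parent of exactly one end. In that case $w$ is a sibling of the other end. Then $K$ is connected and $w$ is not a sink, so this $T$ is not reachable.

Letting $\theta\to1$, we obtain the admissible distribution

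$$
p=2^{-|K|}\big(1+\mathbf 1[x_w=0]\,\chi_L+\mathbf 1[x_w=1]\,\chi_R\big).
$$

*The contradiction.* Extend the path by a copy of $w$ at each end that is a sibling of $w$. Unfold this sequence, giving $v_0$ the setting $z_w=0$ and $v_k$ the setting $z_w=1$. Let $E$ be the event that the left copy of $w$ outputs $0$, and let $E'$ be the event that the right copy outputs $1$. If a copy is absent, take the sure event.

We claim that $E$ has positive probability and that, given $E$, the bits $(Y_0,\dots,Y_{k-1})$ have distribution $p(x_L|x_w=0)$. The set $L\cup\{w\}$ is ancestral. If $w\leftrightarrow v_0$, the claim follows from (U2) and Eq. (2). Otherwise $p(x_w,x_L)=Q_w(x_w|x)\,Q_L(x_L|x)$. Applying Eq. (2) to $w$ and the interior vertices gives $Q_w=1/2$, and the claim again follows from (U2).

Thus, given $E$, the bit $Y_0$ is uniform and equals $Y_1\oplus\cdots\oplus Y_{k-1}$. Given $E'$, the same holds for $Y_k$. So $Y_0=Y_k$ on $E\cap E'$.

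By (U1), however, $(E,Y_0)$ is independent of $(E',Y_k)$. Hence $E\cap E'$ has positive probability, and given this event $Y_0$ and $Y_k$ are independent uniform bits. This contradiction proves (A1). ∎

## Appendix E: Proofs of Corollary 2 and Theorem 2

### 1. Corollary 2 and the examples

In a bidirected graph, a shortest violation of (A1) gives a chordless cycle $w,v_0,\dots,v_k$ of length at least four. Chordal bidirected graphs are therefore arboreal.

Conversely, suppose that a bidirected graph $\Gamma$ has the same model as an arboreal graph $\Gamma'$. By Lemma 1(c), $\mathcal A(\Gamma')$ is the family of connected sets of $\Gamma$. By Lemma 4(e), a pair is parametrizing in $\Gamma'$ exactly when some edge joins it. The two graphs thus have the same adjacent pairs.

Let $u,v,w$ be consecutive on a chordless cycle of $\Gamma$ of length at least four. The set $\{u,v,w\}$ is parametrizing, and $u,w$ are not adjacent. Lemma 4(e) then gives $u,w\in N[v]$ in $\Gamma'$. Going around the cycle shows that all its edges are bidirected in $\Gamma'$. This contradicts the chordality proved in Appendix B. ∎

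The model $\{w\perp b,\ w\perp c\mid a\}$ is that of the graph $w\to a\leftrightarrow b\leftrightarrow c$ with $a\to c$. Here $\{w,b,c\}$ is parametrizing, while $\{w,b\}$ and $\{w,c\}$ are not. By Lemma 4(e), no arboreal graph has this property. So the model is not physical.

### 2. Theorem 2

The "if" direction is immediate. For the converse, the proof of Theorem 1 lets us assume that the model is $\mathcal{NM}(\Gamma)$, where $\Gamma$ is the latent projection of $G$ and $\Gamma^\circ$ is arboreal.

**Step 1: siblings have comparable sets $N$.** Suppose that $a\leftrightarrow b$, $u\in N[a]\setminus N[b]$ and $w\in N[b]\setminus N[a]$. Work in $\Gamma^*[K]$ with $K=\{u,a,b,w\}$. By Lemma 2(b), $\mathrm{pa}(a)\subseteq\{u\}$ and $\mathrm{pa}(b)\subseteq\{w\}$.

If $u\leftrightarrow a$, then $u$ has no parent and no other sibling. Indeed, $b\to u$ contradicts (A2), $w\in N[u]$ contradicts (A1), and $a\to u$ contradicts Lemma 2(b). The corresponding statement holds for $w$. So the component $C$ of $a$ has two sides, $C\cap\{u,a\}$ and $C\cap\{b,w\}$, joined only by $a\leftrightarrow b$.

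We embed a noisy Popescu–Rohrlich box [25], treating outcomes as settings in the manner of Fritz [26]. Let $g=(-1)^{x_a+x_b+x_ux_w}$. If $a,b\in T$, let $g^T$ be the average of $g$ over those of $x_u,x_w$ whose vertices lie outside $T\cup\mathrm{pa}(\{a,b\})$. Otherwise let $g^T=0$. As in Appendix D.3, the kernels

$$
q_T=2^{-|T|}\big(1+\tfrac9{10}\,g^T\big)
$$

satisfy Eq. (1).

Apply Lemma 6 to $q_K$, using quantum realizations. Uniqueness of the kernels in Eq. (1) gives $Q_C(x_C|x)=q_C$. Choose settings $z_u,z_w$, and condition on $x_v=z_v$ for each $v\in C\cap\{u,w\}$. The outputs of $a$ and $b$ then have CHSH value $18/5$.

In a quantum realization, a latent vertex that reaches both sides reaches only $a$ and $b$ within $K$. It is controlled by neither setting. These vertices together prepare a fixed bipartite state. The remaining operations measure its two parts, with settings $z_u$ and $z_w$ respectively.

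The outcomes we condition on do not depend on the shared state, so their effects are multiples of the identity. Conditioning therefore leaves local measurements. Tsirelson's bound [27] gives a CHSH value of at most $2\sqrt2$, also in the limit. Since $2\sqrt2<18/5$, this proves Step 1.

**Step 2: the model is latent-free.** Work in $\Gamma^\circ$. Order the vertices by $|N[v]|$, breaking ties arbitrarily, and orient each bidirected edge upwards as $u\Rightarrow v$. By Step 1, $u\Rightarrow v$ implies $N[u]\subseteq N[v]$. Write $u\rightsquigarrow v$ if $u\to v$ or $u\Rightarrow v$. We claim that

$$
g\rightsquigarrow u\Rightarrow v\quad\text{implies}\quad g\rightsquigarrow v. \tag{8}
$$

Indeed, $g\in N[v]\setminus\{v\}$, so the only alternative is $v\Rightarrow g$. That would give $u\in N[g]$, hence $g\leftrightarrow u$, and so the impossible cycle $g\Rightarrow u\Rightarrow v\Rightarrow g$. As in Lemma 4(a), Eq. (8) shows that $\rightsquigarrow$ defines a DAG $\Delta$.

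Let $\Gamma'=\Gamma^\circ\cup\Delta$, and let $S$ be a tight witness for $A$ in $\Gamma'$. Let $t$ be the last vertex of $S$ in a topological order of $\Delta$. Then $t\in A$.

Take a shortest path in $S$ from any other vertex to $t$. It has no interior vertex $u$ with $u\Rightarrow v$ and $u\Rightarrow v'$ for its two neighbours, since these would be siblings. Its last edge points to $t$, so all its edges point towards $t$. By Eq. (8), $A\subseteq\{t\}\cup\mathrm{pa}_\Delta(t)$.

Thus $\{t\}$ is a witness for $A$ both in $\Delta$ and in $\Gamma^\circ$. Lemma 1 gives $\mathcal{NM}(\Gamma^\circ)=\mathcal{NM}(\Gamma')=\mathcal{NM}(\Delta)$. ∎
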